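\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tmax}{\bar{\tau}_D}
\newcommand{\tmin}{\underline{\tau}_D}

\begin{document}

\title{A Short Proof of the Convergence Rate of the Continuous-Time
Self-Appraisal Model with Switching Doubly Stochastic Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the continuous-time self-appraisal model on a switching
network of $n$ individuals. Xia, Liu, Ba\c{s}ar, and Sun proved that, for doubly
stochastic and jointly strongly connected interactions, the self-appraisals tend
to $1/n$ at an explicit exponential rate. We give a short, self-contained proof
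of their theorem with the same assumptions and constants. We first show that,
after a shift and an exponential rescaling, all coordinates of the state are
nondecreasing. We then obtain both the positivity of the state and the rate from
one counting argument. The same argument gives a rate that can be computed from
the initial state.
\end{abstract}

\section{Introduction}

How confident the members of a group become through repeated discussion is a
basic question in opinion dynamics. The DeGroot-Friedkin model \cite{JiMiFrBu15}
addresses it by coupling opinion averaging with reflected appraisal, and has been
extended to switching networks in \cite{Ye17}. A distributed variant, the
modified DeGroot-Friedkin model, was introduced in \cite{XuLiBa15}. It was
analyzed for time-varying doubly stochastic interactions in \cite{XiLiJoBa16},
and for fixed stochastic interactions in \cite{JiFrBu17}.

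The continuous-time counterpart is due to Chen et al.\ \cite{ChLiBeXuBa17}, who
treated fixed networks without dominant neighbors. For switching doubly
stochastic interactions, Xia, Liu, Ba\c{s}ar, and Sun \cite{XiLiBaSu17} proved
exponential convergence to the democratic state, with an explicit rate. Theirs is
the only proof of this rate that we know of. It replaces the neighbors of each
individual by an implicitly defined mean, supplied by a lemma of
\cite{XiLiJoBa16}, and controls the extreme states through Dini derivatives. One
induction over the network shows that the state becomes positive. A second one,
with two Gr\"onwall estimates in each step, shows that the spread contracts.

The contribution of this paper is a proof of the full theorem from two short
lemmas. The first is a maximum principle. The second rests on the following
observation: if the states are measured from their minimum at a fixed time and
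multiplied by a common exponential, then none of them ever decreases, and each
one feeds its outgoing neighbors at a definite rate. This holds on the boundary
of the simplex as well, away from its vertices. Positivity and contraction thus
become two cases of one estimate, and the implicit means, the Dini derivatives,
and the nested Gr\"onwall estimates are not needed.

Several ingredients are borrowed. The factorization (\ref{eq:factor}) below is
used in \cite{XiLiBaSu17}, where it is applied to a state and the mean of its
neighbors. Contracting the spread by reaching one more individual in each
connectivity window is a standard scheme for consensus systems
\cite{Mo04,ShJo13}, which \cite{XiLiBaSu17} also follows. The exponential
rescaling is a familiar device for linear positive systems. The only result used
without a full proof is the convergence of Euler's method.

Section \ref{model} recalls the model, and Section \ref{motivating} explains the
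choice of coordinates by an example. The theorem is stated in Section
\ref{result} and proved in Section \ref{analysis}. Section \ref{discussion}
compares the proof with earlier arguments, and Section \ref{conclusion}
concludes.

\subsection{Notations}

We write $\mathcal V=\{1,\dots,n\}$. The simplex of nonnegative vectors in $\R^n$
whose entries sum to one is $\Delta_n$, and its vertices are $e_1,\dots,e_n$. A
nonnegative matrix is doubly stochastic if all its rows and columns sum to one.
The integer part of a real number $u$ is $\lfloor u\rfloor$.

\section{The Model}\label{model}

Let $x_i(t)$ be the self-appraisal of individual $i\in\mathcal V$, and put
$f(u)=u(1-u)$. The model of \cite{ChLiBeXuBa17,XiLiBaSu17} is
\begin{equation}\label{eq:sys}
\dot x_i=-f(x_i)+\sum_{j=1}^n c_{ji}(t)f(x_j),\qquad i\in\mathcal V.
\end{equation}
The relative interaction matrix $C(t)=[c_{ij}(t)]$ is constant on each dwell
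interval $[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$. Its graph $\mathbb G(t)$ has
an arc from $j$ to $i$ when $c_{ji}(t)>0$. Solutions are continuous and satisfy
(\ref{eq:sys}) between switching times.

The nonlinearity will be handled entirely through the identity
\begin{equation}\label{eq:factor}
f(u)-f(w)=(1-u-w)(u-w).
\end{equation}

\section{A Motivating Example}\label{motivating}

Identity (\ref{eq:factor}) compares a state $u$ with a reference level $w$, and
the choice of $w$ matters. Take $n=3$, the cycle $c_{12}=c_{23}=c_{31}=1$, and
the state $x=[\frac34,\frac14,0]^\top$.

If neighbors are compared with each other, the factor $1-u-w$ can vanish. Here
$\dot x_2=(1-x_1-x_2)(x_1-x_2)=0$, although $x_1>x_2$. If the states are compared
with their maximum, the factor can be negative: it is $-\frac12$ for individual
1. If they are compared with their minimum, the three factors are $\frac14$,
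$\frac34$, and $1$, all positive. We shall therefore measure the states from the
minimum.

\section{Main Results}\label{result}

We work under the three assumptions of \cite{XiLiBaSu17}.

\begin{assumption}\label{ass:1}
The matrices $C(t_k)$ are doubly stochastic, have zero diagonal, and have all
their nonzero entries bounded below by a common constant $\gamma>0$.
\end{assumption}

\begin{assumption}\label{ass:2}
For some integer $B\geq1$, any $B$ consecutive graphs
$\mathbb G(t_k),\dots,\mathbb G(t_{k+B-1})$ have a strongly connected union.
\end{assumption}

\begin{assumption}\label{ass:3}
All dwell times $t_{k+1}-t_k$ lie in a fixed interval
$[\tmin,\tmax]\subset(0,\infty)$.
\end{assumption}

Denote the extreme states and their spread by
$$h(t)=\max_i x_i(t),\quad l(t)=\min_i x_i(t),\quad V(t)=h(t)-l(t).$$
The following is Theorem 1 of \cite{XiLiBaSu17}.

\begin{theorem}\label{thm:1}
Let $n\geq3$, and let Assumptions \ref{ass:1}--\ref{ass:3} hold.
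\begin{itemize}
\item[(a)] A solution of (\ref{eq:sys}) with $x(0)\in\Delta_n$ stays in
$\Delta_n$ for all $t\geq0$.
\item[(b)] Let $x(0)\in\Delta_n$ have $m\geq2$ nonzero entries. Then
$l_*\triangleq l(t_{(n-m)B})>0$, every $x_i(t)$ tends to $\frac1n$, and for all
$t\geq0$,
\begin{equation}\label{eq:thm}
V(t)\leq\big(1-\alpha\mu^{n-1}\big)^{-\frac{1+2B(n-1)}{B(n-1)}}
e^{-\lambda t}V(0),
\end{equation}
where
\begin{align*}
\alpha&\triangleq e^{-\tmax B(n-1)(1-2l_*)},\\
\mu&\triangleq\alpha\gamma\big(1-e^{-\tmin l_*}\big),\\
\lambda&\triangleq\frac{-\ln(1-\alpha\mu^{n-1})}{B\tmax(n-1)}.
\end{align*}
\end{itemize}
\end{theorem}

When $m<n$, these constants depend on the solution at a later time. The proof
also gives a bound that uses only the initial state.

\begin{corollary}\label{cor:1}
In the setting of Theorem \ref{thm:1}(b), put
$$\rho=e^{-B\tmax}\min\big\{1,\ \tfrac12\gamma\tmin(1-h(0))\big\}>0.$$
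Then, for all $t\geq0$,
$$V(t)\leq\big(1-\rho^{n-1}\big)^{\left\lfloor
\frac{t}{B\tmax(n-1)}\right\rfloor}V(0).$$
\end{corollary}

\section{Analysis}\label{analysis}

Throughout this section, $n\geq3$, Assumptions \ref{ass:1}--\ref{ass:3} hold, and
$x(0)\in\Delta_n$.

We use one textbook fact. Let $F$ be a polynomial vector field, and let $K$ be a
compact convex set with $y+\delta F(y)\in K$ for all $y\in K$ and
$\delta\in[0,1]$. Then a solution of $\dot y=F(y)$ that starts in $K$ exists and
stays in $K$ at all later times. Indeed, the Euler polygons stay in $K$, where
$F$ is bounded and Lipschitz, and so they converge to the solution
\cite[Sec.~I.7]{HaNoWa93}.

\begin{lemma}\label{lm:1}
The solution stays in $\Delta_n$, the minimum $l(t)$ is nondecreasing, and the
maximum $h(t)$ is nonincreasing.
\end{lemma}

\begin{proof}
Let $F$ be the vector field of (\ref{eq:sys}) on one dwell interval. The rows of
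$C$ sum to one, so $\sum_iF_i=0$. The columns sum to one, so (\ref{eq:factor})
gives
\begin{equation}\label{eq:pair}
F_i(y)=\sum_{j\neq i}c_{ji}(1-y_i-y_j)(y_j-y_i).
\end{equation}
For $y\in\Delta_n$ and $j\neq i$, we have $0\leq1-y_i-y_j\leq1$. Hence, for
$\delta\in[0,1]$, the entries of $y+\delta F(y)$ are convex combinations of the
entries of $y$, and they sum to one. By the fact above, every set
$\Delta_n\cap[u,w]^n$ is positively invariant on each dwell interval, and
therefore for (\ref{eq:sys}). Take $[u,w]=[0,1]$ from time $0$, and then
$[u,w]=[l(t),h(t)]$ from any time $t$.
\end{proof}

For $k\geq0$, let $b_k=1-h(t_k)-l(t_k)$. This is the sum of the $n-2$ middle
entries of $x(t_k)$, so
\begin{equation}\label{eq:b}
b_k\geq l(t_k)\geq0.
\end{equation}
Put
$$\varepsilon_k=\min\{1,\gamma\tmin b_k\},\qquad
\rho_k=e^{-(1-2l(t_k))B\tmax}\varepsilon_k.$$
The next lemma shows how individuals above the minimum lift all the others.

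\begin{lemma}\label{lm:2}
Let $k\geq0$, $1\leq p\leq n$, and $v\geq0$. If $p$ entries of $x(t_k)$ are at
least $l(t_k)+v$, then
$$l(t_{k+(n-p)B})\geq l(t_k)+\rho_k^{\,n-p}v.$$
\end{lemma}

\begin{proof}
Write $a=l(t_k)$. For $t\geq t_k$, Lemma \ref{lm:1} gives
$a\leq x_i\leq h(t_k)$, so by (\ref{eq:factor}),
$$b_k(x_i-a)\leq f(x_i)-f(a)\leq(1-2a)(x_i-a).$$
Since the columns of $C(t)$ sum to one, we may replace $f$ by $f-f(a)$ in
(\ref{eq:sys}), which yields
$$\dot x_i\geq-(1-2a)(x_i-a)+b_k\sum_jc_{ji}(t)(x_j-a).$$
The nonnegative functions $z_i(t)=e^{(1-2a)(t-t_k)}(x_i(t)-a)$ therefore satisfy
\begin{equation}\label{eq:z}
\dot z_i\geq b_k\sum_jc_{ji}(t)z_j\geq0.
\end{equation}

We claim that, for $r=0,\dots,n-p$, there are $p+r$ entries of $z(t_{k+rB})$ that
are at least $\varepsilon_k^rv$. The case $r=0$ is the hypothesis. Suppose that
$\mathcal S$ is a set of $p+r<n$ such indices. By Assumption \ref{ass:2}, on one
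of the next $B$ dwell intervals there is an arc from some $j\in\mathcal S$ to
some $i\notin\mathcal S$. By (\ref{eq:z}), no entry of $z$ decreases, and during
that interval $z_i$ gains at least
$b_k\gamma\tmin\varepsilon_k^rv\geq\varepsilon_k^{r+1}v$. As
$\varepsilon_k\leq1$, the set $\mathcal S\cup\{i\}$ proves the claim for $r+1$.

At time $t_{k+(n-p)B}$, all $z_i$ are thus at least $\varepsilon_k^{n-p}v$. Since
$a\leq\frac1n<\frac12$, the exponential factor in $z_i$ is then at most
$e^{(1-2a)(n-p)B\tmax}$. Dividing by it gives the result.
\end{proof}

The theorem follows by applying Lemma \ref{lm:2} with $p=m$ and with $p=1$.

{\it Proof of Theorem \ref{thm:1}:}
Part (a) is contained in Lemma \ref{lm:1}. For part (b), write $N=(n-1)B$ and
$q=1-\alpha\mu^{n-1}$.

{\it Step 1 (positivity).} If $m=n$, then $l_*=l(0)>0$. Otherwise $l(0)=0$, and
$b_0=1-h(0)>0$ because $m\geq2$. Lemma \ref{lm:2} with $k=0$, $p=m$, and $v$ the
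least nonzero entry of $x(0)$ gives $l_*\geq\rho_0^{\,n-m}v>0$. Since
$\alpha,\gamma\leq1$, it follows that $0<q<1$.

{\it Step 2 (contraction).} Apply Lemma \ref{lm:2} with $p=1$ and $v=V(t_k)$. As
$h$ is nonincreasing,
\begin{equation}\label{eq:contr}
V(t_{k+N})\leq\big(1-\rho_k^{\,n-1}\big)V(t_k),\qquad k\geq0.
\end{equation}
For $k\geq N$, we have $b_k\geq l(t_k)\geq l_*$ by (\ref{eq:b}) and Lemma
\ref{lm:1}. From $\alpha,\gamma\leq1$ and $1-e^{-u}\leq\min\{1,u\}$, we get
\begin{equation}\label{eq:mu}
\varepsilon_k\geq\min\{1,\gamma\tmin l_*\}\geq\mu.
\end{equation}
Hence $\rho_k^{\,n-1}\geq\alpha\mu^{n-1}$, and $V(t_{k+N})\leq qV(t_k)$ for all
$k\geq N$.

{\it Step 3 (iteration).} Given $t\geq0$, let $s=\lfloor t/(N\tmax)\rfloor$, so
that $t_{sN}\leq t$. The function $V$ is nonincreasing, and every block of $N$
dwell intervals after the first multiplies it by at most $q$. Therefore
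\begin{equation}\label{eq:final}
V(t)\leq q^{s-1}V(0)\leq q^{\frac{t}{N\tmax}-2}V(0)=q^{-2}e^{-\lambda t}V(0).
\end{equation}
This implies (\ref{eq:thm}), whose prefactor is $q^{-2-1/N}$. Finally, the
entries of $x(t)$ have mean $\frac1n$, so $|x_i(t)-\frac1n|\leq V(t)\to0$.
\hfill$\blacksquare$

{\it Proof of Corollary \ref{cor:1}:}
By (\ref{eq:b}) and Lemma \ref{lm:1},
$$2b_k\geq b_k+l(t_k)=1-h(t_k)\geq1-h(0).$$
Thus $\rho_k\geq\rho$ for all $k\geq0$. Apply (\ref{eq:contr}) with
$k=0,N,\dots,(s-1)N$, where $s$ is as in Step 3.
\hfill$\blacksquare$

\section{Discussions}\label{discussion}

The savings over \cite{XiLiBaSu17} come mainly from inequality (\ref{eq:z}).
Because each $z_i$ is nondecreasing, a bound obtained for an individual stays
valid and never has to be carried forward by a further estimate. Because $b_k>0$
at every state other than $e_1,\dots,e_n$, the state need not be positive
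beforehand. Lemma \ref{lm:2} thereby does the work of both the positivity lemma
and the contraction lemma of \cite{XiLiBaSu17} (Lemmas 6 and 7 there), while the
two results quoted in that paper (Lemmas 1 and 2 there) are not used.

Another route is to read (\ref{eq:pair}) as a linear consensus system along a
given solution and to invoke \cite[Theorem~1]{Mo04}. As Section \ref{motivating}
shows, the weights in (\ref{eq:pair}) can vanish on the boundary of the simplex.
That route therefore requires Lemma \ref{lm:1}, a separate argument bounding the
weights from below, and the trapping estimates behind the cited theorem. The
constants in (\ref{eq:thm}) would then still have to be derived.

The shorter proof also gives better constants. By (\ref{eq:mu}) and
(\ref{eq:final}), Theorem \ref{thm:1} remains true with the exponent of the
prefactor replaced by $-2$, and with $\mu$ replaced by
$\min\{1,\gamma\tmin l_*\}$, which is at least $\mu/\alpha$. The guaranteed
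relative decrease of $V$ per block thus grows by a factor of at least
$\alpha^{-(n-1)}$. We do not claim that this rate is optimal.

The condition $n\geq3$ enters through (\ref{eq:b}) and cannot be dropped. For
$n=2$, we have $f(x_1)=f(x_2)$ on $\Delta_2$, so every state is an equilibrium.

\section{Conclusion}\label{conclusion}

The convergence theorem of \cite{XiLiBaSu17} has been derived, with its explicit
rate, from a maximum principle and one propagation estimate. The estimate relies
on the freedom to subtract a constant from $f$, which double stochasticity
provides. The conjecture of \cite{XiLiBaSu17} on stochastic matrices with a
common dominant left eigenvector is not addressed by this argument.

\begin{thebibliography}{10}

\bibitem{JiMiFrBu15}
P.~Jia, A.~MirTabatabaei, N.~E. Friedkin, and F.~Bullo.
\newblock Opinion dynamics and the evolution of social power in influence
networks.
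\newblock {\em SIAM Review}, 57(3):367--397, 2015.

\bibitem{Ye17}
M.~Ye, J.~Liu, B.~D.~O. Anderson, C.~Yu, and T.~Ba\c{s}ar.
\newblock Evolution of social power in social networks with dynamic topology.
\newblock arXiv:1705.09756, 2017.

\bibitem{XuLiBa15}
Z.~Xu, J.~Liu, and T.~Ba\c{s}ar.
\newblock On a modified {D}e{G}root-{F}riedkin model of opinion dynamics.
\newblock In {\em Proc. of the 2015 American Control Conference}, pages
1047--1052, 2015.

\bibitem{XiLiJoBa16}
W.~Xia, J.~Liu, K.~H. Johansson, and T.~Ba\c{s}ar.
\newblock Convergence rate of the modified {D}e{G}root-{F}riedkin model with
doubly stochastic relative interaction matrices.
\newblock In {\em Proc. of the 2016 American Control Conference}, pages
1054--1059, 2016.

\bibitem{JiFrBu17}
P.~Jia, N.~E. Friedkin, and F.~Bullo.
\newblock Opinion dynamics and social power evolution: {A} single-timescale
model.
\newblock arXiv:1712.02452, 2017.

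\bibitem{ChLiBeXuBa17}
X.~Chen, J.~Liu, M.-A. Belabbas, Z.~Xu, and T.~Ba\c{s}ar.
\newblock Distributed evaluation and convergence of self-appraisals in social
networks.
\newblock {\em IEEE Transactions on Automatic Control}, 62(1):291--304, 2017.

\bibitem{XiLiBaSu17}
W.~Xia, J.~Liu, T.~Ba\c{s}ar, and X.-M. Sun.
\newblock On convergence rate of a continuous-time distributed self-appraisal
model with time-varying relative interaction matrices.
\newblock arXiv:1703.05444, 2017.

\bibitem{Mo04}
L.~Moreau.
\newblock Stability of continuous-time distributed consensus algorithms.
\newblock arXiv:math/0409010, 2004.

\bibitem{ShJo13}
G.~Shi and K.~H. Johansson.
\newblock Robust consensus for continuous-time multiagent dynamics.
\newblock {\em SIAM Journal on Control and Optimization}, 51(5):3673--3691, 2013.

\bibitem{HaNoWa93}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner.
\newblock {\em Solving Ordinary Differential Equations I: Nonstiff Problems}.
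\newblock Springer, Berlin, second edition, 1993.

\end{thebibliography}

\end{document}
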